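\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\tup}[1]{\langle #1 \rangle}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\ppoly}{\mathrm{P/poly}}
\newcommand{\strips}{\textsf{STRIPS}}

\title{The Complexity of Modified Planning Instances:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a \strips\ instance may be preprocessed into a data structure
of polynomial size, after which its initial state is changed. Liberatore
proved that, if plan existence for the changed instance can then always be
decided in polynomial time, then $\Sigma^p_2=\Pi^p_2$. We give a short direct
proof, valid even if operators have only positive postconditions. It uses
one kind of condition and one kind of operator, and it needs neither
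compilability classes nor advice. The only result it quotes is the
$\Pi^p_2$-completeness of $\forall\exists$ formulae in clausal form.
\end{abstract}

\section{Introduction}

A planner often has to solve the same problem again from a different initial
state. Whatever it stored the first time is then available as a hint.
Liberatore~\cite{Lib04} studied the value of such hints. His most general
result on planning, Theorem~3 of that paper, allows the hint to be any data
structure of polynomial size that depends only on the original instance. It
states that such hints cannot make plan existence polynomial for all new
initial states unless $\Sigma^p_2=\Pi^p_2$.

The original proof has several layers. It quotes a non-compilability theorem
for planning~\cite{Lib98} and adds a reduction that makes the goal constant.
The collapse then comes from the theory of compilability
classes~\cite{CDLS02}, which obtains it from the theorem of Karp and
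Lipton~\cite{KL80} that $\np\subseteq\ppoly$ implies $\Sigma^p_2=\Pi^p_2$.
A later proof~\cite{Lib05} gives hardness for the compilability version of
PSPACE when negative postconditions are allowed. It introduces a selector
condition for every possible small operator, and uses a general criterion
called representative equivalence.

The closest other result is the lower bound on universal plans of Jonsson
and B\"ackstr\"om~\cite{JB96,JHB00}. The shortest route we know in the
literature to results of this kind follows Kautz and Selman~\cite{KS92}, and
has three steps. One builds a single domain whose initial states encode all
3CNF formulae on $n$ variables, turns the hint for that domain into advice
for satisfiability, and applies the Karp--Lipton theorem or a variant of it.
See~\cite{Neb00} and~\cite[Construction~16]{BJ12} for such domains.

In this paper we dispense with the first two steps. The usual proof of the
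Karp--Lipton theorem needs its advice for one purpose only: to tell whether a
partial assignment extends to a model of one fixed formula. We turn that
formula into a planning instance in which assigning a variable is a change of
state. The hint for this instance answers exactly these questions, and can
be guessed in place of the advice. The whole proof consists of
Lemma~\ref{extend} and the proof of Theorem~\ref{main}. The other two
theorems are short by-products of the lemma, and are not needed for it.

\section{Propositional Satisfiability}
\label{satisfiability}

A clause is a set of literals, read as their disjunction. A \emph{partial
assignment} is a set of literals with no complementary pair. Given a set of
clauses $F$ and a partial assignment $L$ over its variables, the clauses
satisfied by $L$ are
\[
\sat(L)=\{\gamma\in F \mid \gamma\cap L\neq\emptyset\}.
\]
We always assume that $F$ contains the clause $x\vee\neg x$ for each of its
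variables $x$. Adding these clauses does not change the models. The clause
$x\vee\neg x$ is in $\sat(L)$ exactly when $L$ gives a value to $x$. In
particular, $L$ is a model of $F$ if and only if $\sat(L)=F$.

We use the following standard fact~\cite{Sto76,Wra76}. Deciding whether
$\forall X\exists Y.F$ is true, where $F$ is a set of clauses over the
disjoint sets of variables $X$ and $Y$, is $\Pi^p_2$-complete under
polynomial many-one reductions.

\section{Planning}

A \strips\ instance~\cite{FN71,Byl91} is a tuple
$D=\tup{\mathcal P,\mathcal O,\mathcal I,\mathcal G}$ of conditions,
operators, initial state and goal. States are subsets of $\mathcal P$. An
operator $\tup{\phi,\eta,\alpha,\beta}$ is executable in a state $S$ if
$\phi\subseteq S$ and $\eta\cap S=\emptyset$, and leads to
$(S\setminus\beta)\cup\alpha$. The goal
$\mathcal G=\tup{\mathcal M,\mathcal N}$ holds in $S$ if
$\mathcal M\subseteq S$ and $\mathcal N\cap S=\emptyset$. A plan is a
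sequence of operators that can be executed in turn from $\mathcal I$ and ends
in a state where the goal holds. We write $\|D\|$ for the size of $D$, and
$D[S]$ for the instance obtained by replacing $\mathcal I$ with $S$.

As in~\cite{Lib04}, all operators have only positive postconditions, that is,
$\beta=\emptyset$. Plan existence is then in NP: states only grow, so
dropping the steps that change nothing leaves at most $|\mathcal P|$ steps.

Given a set of clauses $F$, we take the clauses themselves as conditions,
and ask for all of them to be made true. There is one operator for each
literal $l$ over the variables of $F$:
\[
D_F=\tup{F,\ \{o_l\}_l,\ \emptyset,\ \tup{F,\emptyset}},
\qquad
o_l=\tup{\emptyset,\ \{l\vee\neg l\},\ \sat(\{l\}),\ \emptyset}.
\]
This instance can be built in polynomial time. It is a condensed form of
Bylander's reduction from satisfiability~\cite{Byl91}, with the tautologies
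keeping a variable from being assigned twice.

\begin{lemma}
\label{extend}
For every partial assignment $L$, the instance $D_F[\sat(L)]$ has a plan if
and only if $L$ extends to a model of $F$.
\end{lemma}

\begin{proof}
In the state $\sat(L)$, the operator $o_l$ is executable if and only if
neither $l$ nor $\neg l$ is in $L$, and it leads to $\sat(L\cup\{l\})$. By
induction, the states reachable from $\sat(L)$ are exactly the sets
$\sat(L')$ for partial assignments $L'\supseteq L$. The goal holds in such a
state if and only if $\sat(L')=F$, that is, $L'$ is a model of $F$.
\end{proof}

\subsection{Arbitrary Plan}

The weakest hint is a plan for the original instance. The lemma, together
with Liberatore's device of a switch condition, gives Theorems~1 and~2
of~\cite{Lib04} at once.

\begin{theorem}
\label{plan}
Given an instance $D$ with only positive postconditions, a plan for it, and a
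condition $a$, deciding whether $D[\mathcal I\setminus\{a\}]$ has a plan is
NP-complete. It is NP-hard even if $D$ has exactly one plan.
\end{theorem}

\begin{proof}
Membership was shown above. Given a nonempty set of clauses $F$, add a new
condition $a$ to $D_F$ and make it a negative precondition of every $o_l$.
Add the operator $e=\tup{\{a\},F,F,\emptyset}$, and take $\{a\}$ as the
initial state. Only $e$ can be executed, and only once, so $\tup{e}$ is the
only plan. If $a$ is deleted from the initial state it stays false, and the
plans are those of $D_F$. By Lemma~\ref{extend} with $L=\emptyset$, one exists
if and only if $F$ is satisfiable, which is NP-hard to decide~\cite{Coo71}.
\end{proof}

\subsection{Arbitrary Polynomial Data Structure}

We now let the hint be any short string that depends on the original instance
but not on the update.

\begin{definition}
Replanning \emph{has polynomial hints} if there are a polynomial $p$ and a
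polynomial-time algorithm $A$ with the following property. For every instance
$D$ with only positive postconditions there is a string $H$ of length at most
$p(\|D\|)$ such that, for all states $S$,
\[
A(D,H,S)\text{ accepts}
\quad\Longleftrightarrow\quad
D[S]\text{ has a plan}.
\]
Such a string is called a \emph{hint} for $D$.
\end{definition}

Nothing is assumed about how a hint is found. By stopping $A$ when its time
bound expires, we may assume that it runs in polynomial time also on strings
that are not hints. The following is Theorem~3 of~\cite{Lib04}. It covers
unrestricted \strips\ as well, since hints for all instances are in
particular hints for those with only positive postconditions.

\begin{theorem}
\label{main}
If replanning has polynomial hints, then $\Sigma^p_2=\Pi^p_2$.
\end{theorem}

\begin{proof}
Consider a formula $\forall X\exists Y.F$. Given any string $H$ and any
assignment $\sigma$ to $X$, start from $L=\sigma$ and do the following for
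each $y\in Y$ in turn:
\begin{center}
add $y$ to $L$ if $A(D_F,H,\sat(L\cup\{y\}))$ accepts, and add $\neg y$
otherwise.
\end{center}
The result $M(H,\sigma)$ is an assignment to $X\cup Y$ that extends $\sigma$,
and is computed in polynomial time. We claim that
\[
\forall X\exists Y.F
\quad\Longleftrightarrow\quad
\exists H\ \forall\sigma\ .\ M(H,\sigma)\models F,
\]
where $H$ ranges over the strings of length at most $p(\|D_F\|)$.

The right side implies the left, because $M(H,\sigma)$ extends $\sigma$
whatever $H$ is. Conversely, assume the left side and let $H$ be a hint for
$D_F$. For every $\sigma$, the set $L$ initially extends to a model of $F$.
Each step preserves this property: by Lemma~\ref{extend}, $y$ is added exactly
when $L\cup\{y\}$ extends to a model, and if it does not, then
$L\cup\{\neg y\}$ does. At the end all variables have a value, so
$M(H,\sigma)$ is a model of $F$.

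The right side is a $\Sigma^p_2$ condition. A $\Pi^p_2$-complete problem is
therefore in $\Sigma^p_2$, so $\Pi^p_2\subseteq\Sigma^p_2$. Taking complements
gives the opposite inclusion.
\end{proof}

Guessing a decision procedure and checking the witnesses it produces is the
idea of the usual proof of the Karp--Lipton theorem~\cite{KL80}, whose
second-level form is credited to Sipser. Papadimitriou and
Tsitsiklis~\cite{PT87} argue in a similar spirit against precomputed policies
for partially observed Markov decision processes.

\subsection{Advice}

The proof in~\cite{Lib04} implicitly passes through the inclusion
$\np\subseteq\ppoly$. Here $\ppoly$ is the class of problems decidable in
polynomial time given a polynomially long advice string that depends only on
the input length. We did not need this inclusion, but it can be recovered
from the same instance by the device of taking all short
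clauses~\cite{KS92}.

\begin{theorem}
\label{advice}
Replanning has polynomial hints if and only if $\np\subseteq\ppoly$.
\end{theorem}

\begin{proof}
Assume that replanning has polynomial hints. Let $U$ be the set of all
$O(n^3)$ clauses of at most three literals over $x_1,\ldots,x_n$. After
renaming its variables and adding the $n$ tautologies, a 3CNF formula of
length $n$ is a set $F\subseteq U$. In $D_U[U\setminus F]$ the conditions
outside $F$ are always true and are not preconditions. Erasing them leaves
$D_F$, which by Lemma~\ref{extend} has a plan if and only if $F$ is
satisfiable. A hint for $D_U$ thus serves as advice for all 3CNF formulae of
length $n$. Since their satisfiability is NP-complete~\cite{Coo71}, we get
$\np\subseteq\ppoly$.

Conversely, assume $\np\subseteq\ppoly$. The set of pairs $(D,S)$ such that
$D[S]$ has a plan is in NP, and hence in $\ppoly$. If $S$ is written as a
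vector of $|\mathcal P|$ bits, the length of the pair depends on $D$ only.
The advice for that length is a hint for $D$.
\end{proof}

\section{Conclusions}

The collapse in Liberatore's theorem follows from one planning instance per
quantified formula, in which a state is the set of clauses satisfied so far.
We end with three remarks on the proof.

\begin{enumerate}

\item It uses less than the theorem assumes. The answers of $A$ have to be
correct only when the quantified formula is true, and in that case $D_F$ has
a plan. The states submitted to $A$ are all reachable in $D_F$. The collapse
therefore follows even if hints are required only for solvable instances with
one precondition per operator, and only for updates that result from
executing operators of the instance.

\item The updates may change many conditions. This is unavoidable: as
observed in~\cite{Lib04}, the answers for all updates of constant size fit in
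a table of polynomial size.

\item By Theorem~\ref{advice}, Theorem~\ref{main} and the Karp--Lipton theorem
follow from each other in a few lines. Any proof of the former thus yields a
proof of the latter. The earlier arguments add a construction for all
formulae of a given size, and a translation into advice, to the proof of the
Karp--Lipton theorem. Here that proof is carried out in full on the hint
itself, and the only addition is Lemma~\ref{extend}.

\end{enumerate}

\end{document}
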